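# How Many Tissues Can an Empirical Bayes eQTL Analysis Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes methods for multi-tissue expression quantitative trait locus (eQTL) analysis use $N$ gene-SNP pairs to learn a prior on the $2^K$ patterns of association in $K$ tissues. The prior has more parameters than there are pairs once $K$ exceeds about $\log_2N$. In this paper we show that eQTL detection survives far beyond that point. With no restriction on the non-null configuration probabilities, the local false discovery rate (FDR) can be estimated consistently if and only if $K=o(\log^2N)$. We determine the asymptotic minimax risk exactly: it is the mean squared error of decoding one bit from a normal observation with shift $\sqrt{2/K}\,\log N$. Below the threshold, a data-driven step-up procedure controls the FDR and attains oracle power under block dependence. At or above it, no procedure does both. We also reduce the cost of computing local FDRs from $2^K$ to $\exp\{O(\sqrt K\log K)\}$, and this exponent is optimal up to the logarithm.

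## 1 Introduction

A SNP may regulate a gene in some tissues and not in others. The MT-eQTL model of Li et al. (2018a) records this pattern in a binary configuration vector, and gives a separate prior probability to each of the $2^K$ configurations. Li et al. fit the model to nine tissues and justify their testing procedure when the parameters are known. They identify the extension to many tissues as perhaps the most important problem left open.

The difficulty is statistical as well as computational. An oracle that knows the prior can only gain from another tissue, but an analyst must also learn twice as many probabilities. Existing methods respond by restricting the prior. We ask when a restriction is necessary, and how much is lost without one.

The answer comes from comparing two scales. Let $\rho$ be the squared length of an effect vector, measured in units of the noise. Any mixture of effects with $\rho$ somewhat below $2\log N$ can be imitated by fewer than $N$ patterns, and can therefore be learned. Effects with $\rho\gg\sqrt K$ are found by a chi-squared test, and need not be learned. When $K\ll\log^2N$ these two cases cover every eQTL. Otherwise there is a gap between them, and we compute exactly what it costs.

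The paper makes four contributions:

1. the exact asymptotic minimax risk for the local FDR, for every growth rate of $K$;
2. a subexponential fitting algorithm for unrestricted configuration probabilities;
3. a necessary and sufficient condition for FDR control with oracle power;
4. the critical number of tissues for a family of effect covariances resembling the GTEx fit.

### 1.1 Related work

The configuration models of Flutre et al. (2013) and Li et al. (2018a) have cost exponential in $K$. The closest later work is HT-eQTL (Li et al., 2018b), which assembles pairwise fits through a multi-probit model. Urbut et al. (2019) use a mixture of selected covariance patterns. Both approaches gain scalability by restricting the prior.

The local FDR is due to Efron et al. (2001). Its optimality properties are studied by Sun and Cai (2007) and Nie and Wu (2023) for statistics of fixed dimension. For unrestricted multivariate priors, Saha and Guntuboyina (2020) and Soloff et al. (2021) prove nearly parametric rates for density estimation and denoising. Their bounds contain a power of $\log N$ that grows with $K$, and are uninformative when $K$ is of order $\log N$. Recent algorithms for normal location mixtures (Diakonikolas and Kane, 2024; Do and Dao, 2026) are polynomial in the number of components, which is not small here. We know of no earlier determination of the dimension at which empirical Bayes testing fails.

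Our proofs borrow several ideas. The scale $\sqrt K$ is classical in minimax testing (see Baraud, 2002). Random coding and soft covering come from information theory (Wyner, 1975; Han and Verdú, 1993). Estimating a classification risk without labels is standard in positive-unlabeled learning (du Plessis et al., 2014). Lemma 2.1 adapts the Fourier method of Jin and Cai (2007) and the complex-analytic method of population recovery (Polyanskiy et al., 2017; De et al., 2017). The algorithm combines squared Hermite series (Gallant and Nychka, 1987), Frank–Wolfe steps (Hazan, 2008), and the robustness of maximum likelihood on convex models (Baraud and Birgé, 2018).

## 2 The MT-eQTL Model with Many Tissues

### 2.1 Hierarchical Model

The vector of z-statistics of a gene-SNP pair follows the model

$$
Z\mid\mu\sim\mathcal N_K(\mu,\Delta),\qquad \mu=\Gamma\cdot\boldsymbol\alpha,\qquad \Gamma\sim\mathbf p\ \text{ on }\{0,1\}^K,\qquad \boldsymbol\alpha\sim\mathcal N_K(\mu_0,\Sigma). \tag{1}
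$$

The product is entrywise, and $\Gamma$ is independent of $\boldsymbol\alpha$. As in Li et al. (2018a), $\Delta$ is a positive definite correlation matrix and the covariance matrix $\Sigma$ has a positive diagonal.

Let $f_\gamma$ be the density of $Z$ given $\Gamma=\gamma$, let $f=\sum_\gamma p_\gamma f_\gamma$, and let $H=\mathbb I(\Gamma=0)$. The local FDR is

$$
\eta(z)=\mathbb E(H\mid Z=z)=p_0f_0(z)/f(z).
$$

We fix the null probability $p_0\in(0,1)$ and write $\Theta_K$ for the set of all $\theta=(\mu_0,\Delta,\Sigma,\mathbf p)$ with this null probability.

### 2.2 Risk

An estimator $\hat\eta:\mathbb R^K\to[0,1]$ is computed from $N$ independent copies of $Z$. Dependence between pairs is treated in Section 3.3.

**Definition:** The *risk* of $\hat\eta$ is $\mathbb E\int(\hat\eta-\eta)^2f$. The *minimax risk* $\mathcal R(N,K)$ is the infimum of the maximum risk over $\Theta_K$, taken over estimators that may use $p_0$ and $\Delta$.

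The risk measures the quality of decisions. If a false discovery costs $1-t$ and a missed eQTL costs $t$, the best rule rejects when $\eta\le t$. The risk is twice the excess cost of the rule $\hat\eta\le t$, averaged over $t\in(0,1)$.

### 2.3 Estimation of the Null Component

For $0<c\le p_0$, let $\Theta_K(c)$ consist of those $\theta\in\Theta_K$ with $\lambda_{\min}(\Delta)\ge c$ and $\min_k\Sigma_{kk}\ge c$. We call a procedure *data-driven* if it uses no information about $\theta$ other than $c$.

**Lemma 2.1.** *For every $\epsilon>0$ there is $C=C(\epsilon,c)$ with the following property. If $N\ge\exp(CK^{1/3})$, there are a data-driven positive definite correlation matrix $\hat\Delta$ and a data-driven $\hat p\in[c,1]$ such that, for each $\theta\in\Theta_K(c)$, with probability at least $1-\epsilon$,*

$$
|\hat p-p_0|\le\epsilon\quad\text{and}\quad\|\mathcal N_K(0,\hat\Delta)-\mathcal N_K(0,\Delta)\|_1\le\epsilon .
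$$

All proofs are in the supplementary materials.

## 3 Multi-Tissue eQTL Inference

### 3.1 The Exact Cost of Learning the Prior

Let $\xi$ be standard normal and independent of $H$, and define

$$
V(m)=\mathbb E\,\mathrm{Var}\big(H\mid m(1-H)+\xi\big).
$$

This function decreases continuously and strictly from $V(0)=p_0(1-p_0)$ to zero.

**Theorem 3.1.** *Let $N\to\infty$, let $K=K_N$ be arbitrary, and put $m_N=\sqrt{2/K}\,\log N$.*

*(i) The minimax risk satisfies*

$$
\mathcal R(N,K)=V(m_N)+o(1).
$$

*In particular, it tends to zero if and only if $K=o(\log^2N)$.*

*(ii) If $K/\log N\to\infty$ and $K=o(\log^2N)$, then*

$$
\mathcal R(N,K)=\exp\Big\{-(1+o(1))\,\frac{\log^2N}{4K}\Big\}.
$$

*(iii) If $K=O(\log^2N)$, a data-driven estimator has risk at most $V(m_N)+o(1)$, uniformly on $\Theta_K(c)$.*

Thus the number of pairs needed to reach a fixed risk $\epsilon<p_0(1-p_0)$ satisfies $\log N\sim V^{-1}(\epsilon)\sqrt{K/2}$.

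The upper bounds in (i) and (ii) hold for every distribution of $\mu$ with mass $p_0$ at the origin. The same formulas therefore give the minimax risk of the fully nonparametric multivariate two-groups model with normal noise.

The lower bounds use $\Delta=I$, $\mu_0=0$ and a known $\Sigma$, so the whole loss is due to the unknown configuration probabilities. On $\Theta_K(c)$ with $c<1/16$ they hold with $m_N$ multiplied by a constant, which tends to one as $c\to0$.

### 3.2 Fitting without Enumerating Configurations

The estimator behind Theorem 3.1 involves an exhaustive search. The next procedure solves a convex problem instead, and estimates neither $\Sigma$ nor the non-null configuration probabilities. Let $\phi$ be the $\mathcal N_K(0,I)$ density.

**Truncated Hermite Procedure: Tolerance $\epsilon\in(0,1/2)$**

1. Compute $\hat\Delta$ and $\hat p$ from half of the data. Transform the other half by $x=\hat\Delta^{-1/2}z$ to obtain $X_1,\dots,X_n$.

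2. Put $R=48\sqrt K\log(1/\epsilon)$ and $B=\{x:\|x\|^2\le K+R/2\}$. Let $\mathbf h(x)$ be the vector of orthonormal Hermite polynomials of total degree at most $\lceil R\rceil$.

3. For $A$ in $\mathcal A=\{A\succeq0:\operatorname{tr}A\le1\}$, define
$$
g_A=(\epsilon+\mathbf h^TA\mathbf h)\,\phi,\qquad J(A)=\frac1n\sum_{i:X_i\in B}\log g_A(X_i)-\int_Bg_A .
$$
Find $\hat A\in\mathcal A$ such that $\langle\nabla J(\hat A),A-\hat A\rangle\le\epsilon$ for all $A\in\mathcal A$.

4. Set $\hat\eta(z)=\mathbb I(x\in B)\min\{1,\ \hat p\,\phi(x)/g_{\hat A}(x)\}$.

We count real arithmetic operations, and treat eigendecompositions (at cubic cost) and one-dimensional integrals as exact.

**Theorem 3.2.** *There is $C=C(\epsilon,c)$ such that, for $K\ge2$ and $N=\lceil K^{C\sqrt K}\rceil$, the procedure satisfies*

$$
\mathbb E\int|\hat\eta-\eta|\,f\le15\sqrt\epsilon\qquad\text{for all }\theta\in\Theta_K(c).
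$$

*The fit, and each evaluation of $\hat\eta$, take $K^{O(\sqrt K)}$ operations.*

For small $\epsilon$ and $c$, every method needs $\exp\{\Omega(\sqrt K)\}$ observations by Theorem 3.1. The exponent is therefore optimal up to the factor $\log K$. If $K=o\{(\log N/\log\log N)^2\}$, fitting to a subsample gives consistent local FDRs for all $N$ pairs in total time $N^{1+o(1)}$.

### 3.3 FDR Control and Power

Let $\Lambda$ be a set of $n$ gene-SNP pairs, each with marginal distribution (1). To allow for linkage disequilibrium, suppose that $\Lambda$ is divided into known, mutually independent blocks of size at most $n/N$. Dependence within a block is arbitrary.

The *oracle* is the step-up procedure of Li et al. (2018a) run with the true $\eta$. It rejects the largest initial segment of the ordered local FDRs whose average is at most $\alpha$.

**Data-Driven Step-Up Procedure: Target FDR $=\alpha$**

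1. Compute the estimator $\hat\eta$ of Theorem 3.1(iii) from one pair in each of $\lfloor\sqrt N\rfloor$ blocks.
2. Order the values $\hat\eta(Z_\lambda)$, $\lambda\in\Lambda$, breaking ties at random.
3. Find the largest initial segment whose average is at most $\alpha+\epsilon_N$. Reject it if it has at least $\epsilon_Nn$ elements, and otherwise reject nothing.

Write FDP for the false discovery proportion. *Power* is the expected number of true discoveries divided by $(1-p_0)n$. With $\Phi$ the standard normal distribution function and $0<\alpha<p_0$, let

$$
\beta(m)=\max\big\{y\in[0,1]:\ p_0(1-\alpha)\,\Phi(\Phi^{-1}(y)-m)\le\alpha(1-p_0)\,y\big\}.
$$

Then $\beta(m)<1$ for every $m$, and $\beta(m)\to0$ as $m\to0$.

**Theorem 3.3.** *Let $0<\alpha<p_0$ and $N\to\infty$.*

*(a) Suppose that $K=o(\log^2N)$ and that $\epsilon_N\to0$ slowly enough. Uniformly on $\Theta_K(c)$, the data-driven procedure has $\mathrm{FDP}\le\alpha+o_P(1)$, and it makes at most $o_P(n)$ fewer true discoveries than the oracle.*

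*(b) Suppose that $n=N$, so that the pairs are independent, and that $\limsup m_N<m<\infty$. There is $c>0$ such that, for any procedure with $\mathrm{FDP}\le\alpha+o_P(1)$ uniformly on $\Theta_K(c)$, some sequence $\theta_N\in\Theta_K(c)$ gives*

$$
\text{oracle power}\to1,\qquad \text{power of the procedure}\le\beta(m)+o(1).
$$

*If the procedure only satisfies $\mathbb E\,\mathrm{FDP}\le\alpha+o(1)$ uniformly, the same holds with some constant less than one in place of $\beta(m)$.*

### 3.4 Assessments of Tissue Specificity

The range $K\ll\log^2N$ is special to detection. It does not extend to deciding in which tissues an eQTL acts.

**Proposition 3.4.** *Let $\Delta=\Sigma=I$, $\mu_0=0$ and $K/\log N\to\infty$. The minimax risk, over $\mathbf p$, of estimating the marginal local FDR $\mathbb P(\Gamma_1=0\mid Z=z)$ is bounded away from zero.*

## 4 Effect Sizes of GTEx Type

The least favorable models in Theorem 3.1 have weak effects. A threshold also occurs for strong, highly correlated effects, and its exponent depends only on their tissue-specific part.

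**Theorem 4.1.** *Let $\Delta=I$, $\mu_0=0$ and $\Sigma=\sigma^2I+\omega^2\mathbf 1\mathbf 1^T$ be known, with $\sigma>0$ and $\omega\ge0$ fixed. Let $K=\lfloor(\log N)^a\rfloor$ with $a>0$, and put*

$$
a_*=\max\{2,\ 1+\sigma^2\}.
$$

*The minimax risk over $\mathbf p$ tends to $0$ if $a<a_*$, and to $p_0(1-p_0)$ if $a>a_*$.*

The change at $\sigma^2=1$ reflects the detection boundary for sparse heteroscedastic mixtures of Cai et al. (2011).

In the nine-tissue GTEx estimate of $\Sigma$ reported by Li et al. (2018a), the diagonal entries average 4.9 and the off-diagonal entries average 4.2. This suggests $\sigma^2\approx0.7$, and hence $a_*=2$. For $N$ between $2\times10^4$ (one pair per gene) and $10^7$ (all pairs), $\log_2N$ runs from 14 to 23, whereas $\log^2N$ runs from about 100 to 260. These numbers indicate scale only, as the theorems are asymptotic.

## 5 Conclusion

For eQTL detection, an empirical Bayes analysis needs no structural assumption on the configurations when $K\ll\log^2N$. Beyond that range, any guarantee of oracle power requires further assumptions. The lower bounds are worst-case statements, and priors arising in practice may be easier to learn.

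Two questions remain open. We do not know whether the factor $\log K$ in the exponent of Theorem 3.2 can be removed. We have also not determined the best polynomial rate of $\mathcal R(N,K)$ when $K$ is proportional to $\log N$.

# Supplementary Materials

Write $\ell=\log N$ and $\phi_\nu=\phi(\cdot-\nu)$. Let $\chi^2_K(\rho)$ denote a noncentral chi-squared variable, which is stochastically increasing in $\rho$.

Lemma 8.1 of Birgé (2001) states that $\chi^2_K(\rho)-K-\rho$ is at least $2\sqrt{(K+2\rho)x}+2x$ with probability at most $e^{-x}$, and is at most $-2\sqrt{(K+2\rho)x}$ with probability at most $e^{-x}$. Taking $x=R^2/\{16(K+2R)\}$ gives

$$
\max\big\{\mathbb P(\chi^2_K>K+R/2),\ \mathbb P(\chi^2_K(R)\le K+R/2)\big\}\le\exp\Big\{-\frac{R^2}{16(K+2R)}\Big\}. \tag{2}
$$

## A Proof of Lemma 2.1

Constants in this section may depend on $\epsilon$ and $c$. Split the data into two samples of size $n=\lfloor N/2\rfloor$.

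**Estimating $\Delta$.** Fix $k<l$. For $j=1,2,3$, the noise in $Z_k+jZ_l$ has variance $s_j=1+j^2+2j\Delta_{kl}\le16$. For $j\ne j'$,

$$
\mathrm{sd}(\alpha_k+j\alpha_l)+\mathrm{sd}(\alpha_k+j'\alpha_l)\ge\sqrt c,
$$

so at least two values of $j$ satisfy $\mathrm{Var}(\alpha_k+j\alpha_l)\ge c/4$. For these values, the characteristic function $\varphi$ of $Z_k+jZ_l$ satisfies

$$
|\varphi(t)|=e^{-s_jt^2/2}\big\{\mathbb P(\Gamma_k=\Gamma_l=0)+O(e^{-ct^2/8})\big\}.
$$

The probability in braces is at least $c$. Take $t^2=(\log n)/128$, so that $e^{-s_j(2t)^2/2}\ge n^{-1/4}$.

By Chebyshev's inequality, the empirical characteristic function $\hat\varphi$ of the first sample is within $n^{-1/3}$ of $\varphi$ at $t$ and $2t$, except with probability $O(n^{-1/3})$. In that case

$$
\hat s_j:=\frac2{3t^2}\log\frac{|\hat\varphi(t)|}{|\hat\varphi(2t)|}=s_j+O(n^{-c/1024}).
$$

Let $\hat\Delta_{kl}=\hat\Delta_{lk}$ be the median of the three numbers $(\hat s_j-1-j^2)/(2j)$, and let $\hat\Delta_{kk}=1$. If $\hat\Delta$ is not positive definite, replace it by $I$.

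When $C$ is large, outside an event of probability $O(K^2n^{-1/3})$ no replacement occurs and

$$
\|\Delta^{-1/2}\hat\Delta\Delta^{-1/2}-I\|_F=O(Kn^{-c/1024}).
$$

Pinsker's inequality gives the same bound for the $L^1$ distance between the two normal laws.

**A bounded statistic for the noncentrality.** Let $T\sim\chi^2_K(\rho)$ and $F_\rho(s)=\exp\{-\rho s/(2+2s)\}$. For $\operatorname{Re}s\ge0$ we have $|F_\rho(s)|\le1$ and

$$
F_\rho(s)=(1+s)^{K/2}\,\mathbb Ee^{-sT/2}.
$$

Put $U=K^{-1/3}$ and $b=C_1K^{1/3}$. On the right half-plane define

$$
\Omega(s)=\frac1{\pi i}\log\frac{s+iU}{s-iU}.
$$

The real part of $\Omega$ lies in $[0,1]$, and its boundary value at $iu$ is $\mathbb I(|u|<U)$. For real $s\in[1,2]$ we have $\Omega(s)=(2/\pi)\arctan(U/s)\ge U/4$. For such $s$ set

$$
\psi_s(T)=e^{-b\Omega(s)}\operatorname{Re}\int_{-U}^U(1+iu)^{K/2}e^{-iuT/2}e^{b\Omega(iu)}\frac{s\,du}{\pi(s^2+u^2)} .
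$$

Then $|\psi_s|\le\exp(b+KU^2/4)$. Apply the Poisson formula to the bounded analytic function $F_\rho e^{b\Omega}$. Its boundary values have modulus at most one for $|u|>U$, so

$$
|\mathbb E\psi_s(T)-F_\rho(s)|\le e^{-b\Omega(s)}\le e^{-C_1/4}.
$$

The functions $\rho\mapsto F_\rho(s)$, $s\in[1,2]$, span a dense subspace of $C_0[0,\infty)$, because a finite signed measure whose Laplace transform vanishes on an interval is zero. Put $y=c\epsilon^2$ and approximate $(1-\rho/y)_+$ uniformly within $\epsilon$ by a finite linear combination, which does not depend on $K$. For large $C_1$, the corresponding combination $\psi$ of the $\psi_s$ satisfies

$$
\|\psi\|_\infty\le e^{C_2K^{1/3}},\qquad\sup_{\rho\ge0}\big|\mathbb E\psi(\chi^2_K(\rho))-(1-\rho/y)_+\big|\le2\epsilon .
$$

**Estimating $p_0$.** Condition on a successful first stage. Let $\hat p$ be the average of $\psi(Z^T\hat\Delta^{-1}Z)$ over the second sample, clipped to $[c,1]$.

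Put $\rho=\mu^T\hat\Delta^{-1}\mu$. Since $\hat\Delta_{kk}=1$, the Cauchy–Schwarz inequality gives $\rho\ge\mu_k^2$ for every $k$. Hence $\mathbb P(\Gamma\ne0,\ \rho\le y)\le\sqrt{y/c}=\epsilon$.

The unclipped average therefore has bias at most $3\epsilon+\|\psi\|_\infty O(Kn^{-c/1024})$ and standard deviation at most $\|\psi\|_\infty/\sqrt n$. Taking $C$ large and rescaling $\epsilon$ proves the lemma. ∎

## B Proof of Theorem 3.1

By passing to subsequences, we may assume in part (i) that $m_N\to m\in[0,\infty]$.

### B.1 Upper Bounds

For $g:\mathbb R^K\to[0,1]$ let

$$
S(g)=\mathbb E(g(Z)-H)^2=\int g^2f-2p_0\int gf_0+p_0 .
$$

Then $S(g)-S(\eta)=\int(g-\eta)^2f$. Let $\hat S(g)$ be obtained by replacing $\int g^2f$ with $N^{-1}\sum_ig(Z_i)^2$.

**Lemma B.1.** *Write $f=p_0f_0+f_w+f_s$ with $f_w,f_s\ge0$. Let $\mathcal H$ be a finite set of nonnegative functions, let $u:\mathbb R^K\to[0,1]$, and put*

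$$
g_h=\min\{u,\ p_0f_0/(p_0f_0+h)\}.
$$

*The minimizer of $\hat S$ over $\{g_h:h\in\mathcal H\}$ has risk at most*

$$
p_0\int(1-u)^2f_0+\int u^2f_s+2\min_{h\in\mathcal H}\|h-f_w\|_1+\sqrt{2\log(2|\mathcal H|)/N}.
$$

*Proof.* Put $a=p_0f_0$ and $k=a/(a+h)$. Since $(1-g_h)^2\le(1-u)^2+(1-k)^2$ and $g_h=\min(u,k)$,

$$
S(g_h)\le\int a(1-u)^2+\int f_su^2+\int\{a(1-k)^2+f_wk^2\}.
$$

We have $a(1-k)^2+hk^2=ah/(a+h)$, which is increasing and 1-Lipschitz in $h$. The last integral is therefore at most

$$
\int\frac{a(f_w+f_s)}{f}+2\|h-f_w\|_1=S(\eta)+2\|h-f_w\|_1 .
$$

Minimizing $\hat S$ in place of $S$ costs at most $2\,\mathbb E\max_h|\hat S(g_h)-S(g_h)|$. Hoeffding's maximal inequality bounds this by the final term in the statement. ∎

**Lemma B.2.** *Fix $\delta\in(0,1/3)$ and let $R=2(1-3\delta)\ell$. There is a set $\mathcal H$ with $\log|\mathcal H|=O(N^{1-\delta}K\ell)$ such that, for every sub-probability measure $G$ on $\{\|\nu\|^2\le R\}$,*

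$$
\min_{h\in\mathcal H}\|h-\phi*G\|_1=O(N^{-\delta^2/4}).
$$

*Proof.* Let the random function $\psi$ equal $\phi_\nu$ with $\nu\sim G$, and equal zero with the remaining probability. Let $h$ be the average of $M=\lceil N^{1-\delta}\rceil$ independent copies. Put $A=N^{1-2\delta}$ and write $\psi=\psi'+\psi''$, where $\psi'=\psi\,\mathbb I(\psi\le A\phi)$.

Pointwise, $\mathrm{Var}\,\psi'\le A\phi\cdot(\phi*G)$. By the Cauchy–Schwarz inequality, the $\psi'$ terms contribute at most $\sqrt{A/M}\le N^{-\delta/2}$ to $\mathbb E\|h-\phi*G\|_1$.

Under $\phi_\nu$, the variable $\log(\phi_\nu/\phi)$ is $\mathcal N(\rho/2,\rho)$ with $\rho=\|\nu\|^2\le R$. Since $\log A-\rho/2\ge\delta\ell$, we have $\int\psi''\le N^{-\delta^2/4}$. The $\psi''$ terms contribute at most twice this amount.

Thus some realization of $h$ has the required accuracy. Move its atoms to a fixed $1/N$-net of the ball having at most $(1+2N\sqrt R)^K$ points. This changes $h$ by at most $1/N$ in $L^1$. Let $\mathcal H$ consist of all averages of $M$ terms, each of which is zero or $\phi_\nu$ with $\nu$ in the net. ∎

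**Parts (i) and (ii).** If $m=0$, the constant estimator $p_0$ has risk $\mathrm{Var}\,\eta(Z)\le V(0)$. Otherwise $K=O(\ell^2)$.

Transform the data by $\Delta^{-1/2}$ and put $\nu=\Delta^{-1/2}\mu$. Let $f_w$ and $f_s$ be the contributions to $f$ of the non-null pairs with $\|\nu\|^2\le R$ and $\|\nu\|^2>R$, respectively. If $u$ is a nonincreasing function of the squared norm, the two lemmas bound the risk by

$$
p_0\,\mathbb E\{1-u(\chi^2_K)\}^2+(1-p_0)\,\mathbb E\,u(\chi^2_K(R))^2+O\big(N^{-\delta^2/4}\sqrt{K\ell}\big). \tag{3}
$$

Suppose that $m<\infty$, and put $m'=(1-3\delta)m$. Under the map $t\mapsto x=(t-K)/\sqrt{2K}$, the two chi-squared variables converge in law to $\mathcal N(0,1)$ and $\mathcal N(m',1)$. With

$$
u=\frac{p_0}{p_0+(1-p_0)e^{m'x-m'^2/2}},
$$

the bound (3) tends to $V(m')$. Now let $\delta\to0$.

If $m=\infty$, take $u(t)=\mathbb I(t\le K+R/2)$. By (2), the bound (3) tends to zero. Under the assumptions of (ii) we have $R=o(K)$ and $\ell^2/K=o(\ell)$. The bound is then at most $\exp\{-(1-3\delta+o(1))^2\ell^2/(4K)\}$, and we again let $\delta\to0$.

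**Part (iii).** Since $K^{1/3}=o(\ell)$, we can apply Lemma 2.1 to half of the data with a tolerance $\epsilon\to0$. Run the preceding estimator on the other half with $(\hat\Delta,\hat p)$ in place of $(\Delta,p_0)$. Choose $u$ to minimize (3) within $1/N$, and let $\delta\to0$ slowly.

Condition on a successful first stage. The law of $(H,Z)$ is then within $O(\epsilon)$ in total variation of a model with noise covariance $\hat\Delta$ and null probability $\hat p$. The quantities $S(g)$, $\min_gS(g)$ and $\mathbb E\hat S(g)$ differ from their values under that model by $O(\epsilon)$, uniformly in $g$. The Hoeffding bound is unchanged. Hence (3) holds with an additional $O(\epsilon)$ term, which proves (iii).

### B.2 Lower Bounds

Given a distribution $Q$ on $\{0,1\}^K$, draw a list $\gamma^1,\dots,\gamma^M$ independently from $Q$. For each pair, draw $H\sim\mathrm{Bernoulli}(p_0)$ and a uniform index $J$, and set $\Gamma=(1-H)\gamma^J$. Define

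$$
\bar f=\sum_\gamma Q_\gamma f_\gamma,\qquad \mathcal L=\frac{\bar f}{f_0},\qquad \bar V=\mathbb E_{f_0}\frac{p_0(1-p_0)\mathcal L}{p_0+(1-p_0)\mathcal L}.
$$

**Lemma B.3.** *Average over the list. The joint law of the sample and a further triple $(H,\Gamma,Z)$ is within $N/M$ in total variation of a law under which the triple is independent of the sample, and $\Gamma\sim Q$ given $H=0$. The minimax risk is at least*

$$
\bar V-\mathrm{err}-N/M-MQ_0,
$$

*where $\mathrm{err}$ is the average error probability of any test of $H$ based on $Z$ and the list.*

*Proof.* The index of the further pair occurs in the sample with probability at most $N/M$. When it does, give that pair a fresh draw from $Q$. This coupling proves the first assertion, and shows that every estimator has $\mathbb E(\hat\eta(Z)-H)^2\ge\bar V-N/M$.

The posterior mean of $H$ given $Z$ and the list has mean squared error at most $\mathrm{err}$. Subtracting shows that its mean squared distance from $\hat\eta$ is at least $\bar V-N/M-\mathrm{err}$. Lists containing $0$ contribute at most $MQ_0$ to this distance. Every other list defines a parameter in $\Theta_K$ whose local FDR is this posterior mean. ∎

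**Construction.** Suppose that $K/\ell\to\infty$ and $K=O(\ell^2)$. Fix $v\in(0,1/16)$ and $\delta\in(0,1)$, and set

$$
q=\frac{2(1+4\delta)\ell}{vK},\qquad b=\lceil q^{-3/2}\rceil,\qquad r=\lfloor K/b\rfloor,\qquad M=\lceil N^{1+\delta}\rceil .
$$

Then $q\to0$, $bq\to\infty$, $r\to\infty$, $r=o(\ell)$ and $rb\sim K$.

Take $\Delta=I$ and $\mu_0=0$. Form $r$ groups of $b$ tissues. The tissues in a group share a single $\mathcal N(0,v)$ effect, and different groups are independent. Under $Q$, each of these tissues is active independently with probability $q$. The remaining tissues have independent effects of variance $v$ and are never active.

**Lemma B.4.** *There are a test and a constant $c_1>0$ such that $\mathrm{err}+N/M+MQ_0\le e^{-c_1r}$ for large $N$.*

*Proof.* Let $n_j$ be the number of active tissues of $\gamma$ in group $j$, and define

$$
T_\gamma=\sum_{j:n_j>0}\frac1{n_j}\Big(\sum_{k\in\text{group }j}\gamma_kZ_k\Big)^2 .
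$$

Declare an eQTL if $T_\gamma>t:=2(1+2\delta)\ell$ for some $\gamma$ in the list.

Under the null, $T_\gamma$ is stochastically at most $\chi^2_r$. Since $r=o(\ell)$, the Chernoff bound shows that the probability of rejection is at most

$$
Me^{-t/2}(et/r)^{r/2}=N^{-\delta+o(1)}.
$$

Under the alternative, the true configuration satisfies $T_\gamma\ge vbq\sum_{j\le r}Y_j$. Here $Y_j=n_j\xi_j^2/(bq)$, with independent standard normal $\xi_j$. The $Y_j$ are independent and nonnegative, with mean 1 and second moment at most 4. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives

$$
\mathbb P\Big(\sum_jY_j\le(1-x)r\Big)\le e^{-x^2r/8}.
$$

As $vbqr\sim2(1+4\delta)\ell$, the probability of a miss is exponentially small in $r$.

Finally, $N/M\le N^{-\delta}$ and $MQ_0\le Me^{-qrb}\le1/N$. Since $r=o(\ell)$, the lemma follows. ∎

Under $f_0$, the ratio $\mathcal L$ is a product of $r$ independent copies of a one-group likelihood ratio $L$. Put

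$$
s_v=(1-v^2)^{-1/2}-1,\qquad\tau=s_vbq^2,\qquad\kappa=(1+4\delta)\sqrt{2s_v}/v .
$$

Then $\tau\asymp q^{1/2}\to0$ and $r\tau\sim\kappa^2m_N^2$. Moreover $\kappa\to1$ as $v,\delta\to0$.

**Lemma B.5.** *Suppose that $F$ is twice continuously differentiable on $(0,\infty)$ and $|F(x)|\le C(1+x)$. Then, under $f_0$,*

$$
\mathbb EF(L)=F(1)+\tfrac12F''(1)\,\tau+o(\tau).
$$

*Proof.* Let $u_w(z)=e^{wz-w^2/2}-1$ and $W\sim\mathcal N(0,v)$. Then

$$
L=\mathbb E_W\prod_{k\le b}\{1+qu_W(Z_k)\}=1+Y+\mathbb E_WD_W,
$$

where $Y=q\sum_kg(Z_k)$ with $g=\mathbb E_Wu_W$, and $D_w$ collects the terms of order at least two in the product.

The function $1+g$ is the likelihood ratio of $\mathcal N(0,1+v)$ to $\mathcal N(0,1)$. Hence $g(Z_k)$ has mean zero, variance $s_v$ and, as $v<1/3$, a finite fourth moment. It follows that $\mathbb EY^2=\tau$ and $\mathbb EY^4=O(\tau^2)$.

By orthogonality, $\mathbb ED_w^2=(1+x)^b-1-bx$ with $x=q^2(e^{w^2}-1)$. If $w^2\le\frac18\log(1/q)$, then $bx\le2q^{3/8}$ and $\mathbb ED_w^2=O(q^{3/4})$.

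For every $w$ we have $\mathbb E|D_w|\le2+2bq=O(q^{-1/2})$. Also,

$$
\mathbb P\big(W^2>\tfrac18\log(1/q)\big)\le2q^{1/(16v)}=o(q).
$$

Splitting the average over $W$ at this level gives

$$
L=1+Y+D'+D'',\qquad\mathbb ED'^2+\mathbb E|D''|=o(\tau).
$$

Let $F_1(x)=F(x)-F(1)-F'(1)(x-1)$. By Taylor's theorem, $\{F_1(L)-\frac12F''(1)Y^2\}/\tau\to0$ in probability.

Furthermore $|F_1(x)|\le C'\min\{(x-1)^2,|x-1|\}$, so

$$
|F_1(L)|/\tau\le9C'(Y^2+D'^2+|D''|)/\tau .
$$

The right side is uniformly integrable, and the convergence therefore holds in mean. Since $\mathbb EL=1$, the lemma follows. ∎

**Part (i).** Suppose that $0<m<\infty$. Lemma B.5 with $F(x)=x^{it}$ shows that, under $f_0$,

$$
\log\mathcal L\ \Rightarrow\ \mathcal N(-\kappa^2m^2/2,\ \kappa^2m^2). \tag{4}
$$

Hence $\bar V\to V(\kappa m)$. Lemmas B.3 and B.4 give $\liminf\mathcal R\ge V(\kappa m)$, and we let $v,\delta\to0$.

If $m=0$, fix $x>0$ and use the construction on the first $\lceil2\ell^2/x^2\rceil$ tissues, leaving the others inactive. This gives the lower bound $V(\kappa x)$, and we let $x\to0$. If $m=\infty$, there is nothing to prove.

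**Part (ii).** Let $\tilde{\mathbb E}$ denote expectation under the density proportional to $\sqrt{\mathcal L}f_0$, under which the groups are still independent. By Jensen's inequality,

$$
\frac{\bar V}{p_0(1-p_0)}\ge\mathbb E_{f_0}\min(1,\mathcal L)\ge\big(\mathbb E_{f_0}\sqrt L\big)^r\exp\big\{-\tfrac12\tilde{\mathbb E}|\log\mathcal L|\big\}.
$$

Apply Lemma B.5 to $\sqrt x$, $\sqrt x\log x$ and $\sqrt x\log^2x$. This yields

$$
\mathbb E_{f_0}\sqrt L=1-\tau/8+o(\tau),\qquad\tilde{\mathbb E}\log L=o(\tau),\qquad\tilde{\mathbb E}\log^2L\sim\tau .
$$

Since $r\tau\to\infty$, we obtain $\tilde{\mathbb E}|\log\mathcal L|=o(r\tau)$. Therefore

$$
\bar V\ge\exp\{-(1+o(1))\,r\tau/8\}=\exp\{-(\kappa^2+o(1))\,\ell^2/(4K)\}.
$$

As $\tau\to0$, the term $e^{-c_1r}$ of Lemma B.4 is negligible in comparison. Letting $v,\delta\to0$ completes the proof of Theorem 3.1. ∎

## C Proof of Theorem 3.2

**Running time.** Let $d=\lceil R\rceil$. Mehler's formula with parameter $1/K$ gives

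$$
\|\mathbf h(x)\|^2\le K^d(1-K^{-2})^{-K/2}e^{\|x\|^2/(K+1)} .
$$

Thus some $D=K^{O(\sqrt K)}$ bounds both the dimension $\binom{K+d}{d}$ of $\mathbf h$ and $\sup_B\|\mathbf h\|^2$. In particular, $\epsilon\le g_A/\phi\le2D$ on $B$.

The integral $\int_Bg_A$ is affine in $A$. Its coefficients are computed from the polar-coordinate identity

$$
\int_Bx^{\mathbf j}\phi=\mathbb P\big(\chi^2_{K+|\mathbf j|}\le K+R/2\big)\int x^{\mathbf j}\phi .
$$

A linear function on $\mathcal A$ is maximized at $0$ or at the projection onto a leading eigenvector. If the stopping condition fails, move a fraction $\epsilon^3/D^2$ of the way toward the maximizer of the linearization of $J$.

Along any segment in $\mathcal A$, the second derivative of $J$ is at least $-D^2/\epsilon^2$. Each step therefore increases $J$ by at least $\epsilon^4/(2D^2)$. The range of $J$ has length at most $1+\log(2D/\epsilon)$, so the total cost is polynomial in $D$ and $N$.

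**Approximation.** Condition on the event of Lemma 2.1, and express all densities in the coordinates $x$. Let $G$ be the law of $\nu=\hat\Delta^{-1/2}\mu$. Then $\|f-\phi*G\|_1\le\epsilon$ and $\|f_0-\phi\|_1\le\epsilon$.

With $\rho=\|\nu\|^2$, the function $\sqrt{\phi_\nu/\phi}$ has Hermite coefficients $e^{-\rho/8}(\nu/2)^{\mathbf j}/\sqrt{\mathbf j!}$. Let $c_\nu$ be the vector of those of degree at most $d$. If $\rho\le R$, the squares of the omitted coefficients sum to

$$
\mathbb P\{\mathrm{Poisson}(\rho/4)>d\}\le e^{-R/2}.
$$

Hence $\|\phi_\nu-(c_\nu^T\mathbf h)^2\phi\|_1\le2e^{-R/4}\le2\epsilon$. If $\rho>R$, then (2) gives $\int_B\phi_\nu\le\epsilon$.

The matrix $A_*=\int_{\rho\le R}c_\nu c_\nu^T\,dG$ lies in $\mathcal A$, and $g_*=g_{A_*}$ satisfies

$$
\int_B|f-g_*|\le5\epsilon. \tag{5}
$$

**Estimation.** Write $\hat g=g_{\hat A}$. The stopping condition at $A_*$ reads

$$
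\frac1n\sum_{i:X_i\in B}\Big(\frac{g_*(X_i)}{\hat g(X_i)}-1\Big)-\int_B(g_*-\hat g)\le\epsilon .
$$

The functions $\mathbb I_B\,(g_*/g_A-1)$ are bounded by $2D/\epsilon$ and are $(2D^2/\epsilon^2)$-Lipschitz in $A$ for the Frobenius norm. The set $\mathcal A$ lies in a unit ball of dimension at most $D^2$.

Apply Hoeffding's inequality on a net of $\mathcal A$. If $n$ exceeds a fixed power of $D/\epsilon$, then with probability at least $1-\epsilon$ all the empirical averages are within $\epsilon$ of their means. On this event,

$$
\int_B\Big(\frac{fg_*}{\hat g}-f-g_*+\hat g\Big)\le2\epsilon .
$$

With $k=\min(f,g_*)$, the integrand is at least $(k-\hat g)^2/\hat g-|f-g_*|$. By (5), $\int_B(k-\hat g)^2/\hat g\le7\epsilon$. Since $\int\hat g\le2$, the Cauchy–Schwarz inequality and (5) give

$$
\int_B|f-\hat g|\le5\epsilon+\sqrt{14\epsilon}.
$$

On $B$, considering the cases $\hat p\phi\le\hat g$ and $\hat p\phi>\hat g$ shows that

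$$
f|\hat\eta-\eta|\le|\hat p\phi-p_0f_0|+|f-\hat g| .
$$

The first term has integral at most $2\epsilon$. Off $B$ we have $f|\hat\eta-\eta|=p_0f_0$, whose integral there is at most $2\epsilon$ by (2). Adding the two failure probabilities gives the bound $11\epsilon+\sqrt{14\epsilon}\le15\sqrt\epsilon$. ∎

## D Proof of Theorem 3.3

**Part (a).** The proof of Theorem 3.1(iii) bounds $\mathbb E\int|\hat\eta-\eta|f$ by some $d_N\to0$ that depends only on $(N,K,c)$. Choose $\epsilon=\epsilon_N\to0$ with $d_N+N^{-1/2}=o(\epsilon^2)$.

The training blocks contain at most $n/\sqrt N$ pairs, and all other pairs are independent of $\hat\eta$. Write $\eta_\lambda=\eta(Z_\lambda)$ and $\hat\eta_\lambda=\hat\eta(Z_\lambda)$. By Markov's inequality, with probability tending to one,

$$
\sum_\lambda|\hat\eta_\lambda-\eta_\lambda|\le\epsilon^2n. \tag{6}
$$

Condition on the training blocks and consider the remaining pairs. Ranking them by $\eta$ or by $\hat\eta$, with random tie-breaking, is the same as ranking them by the randomized probability transform $U_\lambda$ of that score. Each $U_\lambda$ is uniform on $(0,1)$. The monotone processes

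$$
n^{-1}\sum_\lambda H_\lambda\,\mathbb I(U_\lambda\le t)\qquad\text{and}\qquad n^{-1}\sum_\lambda\eta_\lambda\,\mathbb I(U_\lambda\le t)
$$

have the same mean, which is 1-Lipschitz in $t$. By block independence, their variances are at most $1/N$.

Chebyshev's inequality on a grid of spacing $N^{-1/4}$ shows that the two processes differ uniformly by $O_P(N^{-1/4})$. Let $\mathcal O$ and $\hat{\mathcal O}$ be the oracle and data-driven rejection sets. For $\mathcal S$ equal to either set,

$$
\sum_{\lambda\in\mathcal S}(H_\lambda-\eta_\lambda)=o_P(\epsilon n). \tag{7}
$$

A nonempty $\hat{\mathcal O}$ has at least $\epsilon n$ elements, so (6) and (7) give $\mathrm{FDP}\le\alpha+2\epsilon+o_P(1)$.

The claim about true discoveries is trivial if $|\mathcal O|<\epsilon n$. Otherwise (6) shows that the average of $\hat\eta_\lambda$ over $\mathcal O$ is at most $\alpha+\epsilon$, so $|\hat{\mathcal O}|\ge|\mathcal O|$. Since $\hat{\mathcal O}$ consists of the smallest values of $\hat\eta_\lambda$,

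$$
\sum_{\lambda\in\hat{\mathcal O}}(1-\hat\eta_\lambda)\ge\sum_{\lambda\in\mathcal O}(1-\hat\eta_\lambda).
$$

By (6) and (7), the two sides equal the respective numbers of true discoveries up to $o_P(n)$.

**Part (b).** Choose $v$ and $\delta$ so that $\kappa\limsup m_N<m$, and put $c=\min(v,p_0)$. Use the construction of Section B.2 on the first $\lceil2\kappa^2\ell^2/m^2\rceil$ tissues. Then (4) holds with $m$ in place of $\kappa m$.

Let $x$ and $y$ be the probabilities that the procedure rejects a null and a non-null pair, averaged over the pairs and the list. Apply Lemma B.3 to each pair, with the other $N-1$ pairs as the sample. Up to $o(1)$, the numbers $x$ and $y$ are then the size and power of a randomized test of $f_0$ against $\bar f$. The Neyman–Pearson lemma and (4) give

$$
x\ge\Phi(\Phi^{-1}(y)-m)-o(1).
$$

The FDP guarantee gives $p_0(1-\alpha)x\le\alpha(1-p_0)y+o(1)$. Hence $\limsup y\le\beta(m)$.

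Suppose instead that only the expected FDP is controlled. If $y\to1$ along a subsequence, then $x\to1$ as well. All but $o_P(N)$ pairs are rejected, and so $\mathrm{FDP}\to p_0>\alpha$ in probability. This is a contradiction, and therefore $\limsup y<1$.

The oracle rejects every pair with $\eta\le\alpha$. Averaged over the list,

$$
\mathbb P(H=0,\ \eta>\alpha)\le\mathrm{err}/\alpha^2+MQ_0\to0 .
$$

Thus, with probability tending to one, the list omits $0$ and gives oracle power $1-o(1)$. For at least one such list, the procedure has power at most $y+o(1)$. ∎

## E Proofs of Proposition 3.4 and Theorem 4.1

**Proof of Proposition 3.4.** Use the random list of Section B.2 with $Q$ uniform and $M=N^2$, so that $MQ_0\to0$.

Let $\varrho<1$ be the Hellinger affinity of $\mathcal N(0,1)$ and $\mathcal N(0,2)$. For any $\gamma$ and an independent uniform $\gamma'$, the expected affinity of $f_\gamma$ and $f_{\gamma'}$ is $\{(1+\varrho)/2\}^K$. Maximum likelihood over the list and $0$ therefore recovers $\Gamma$ with error probability at most $M\{(1+\varrho)/2\}^K\to0$.

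By the coupling in Lemma B.3, any estimator of $\mathbb I(\Gamma_1=0)$ that does not know the list has mean squared error at least

$$
(1-p_0)\,\mathbb E_Q\mathrm{Var}(\Gamma_1\mid Z_1)-o(1).
$$

The leading term is a positive constant. Subtracting the oracle's error, as in Lemma B.3, proves the claim. ∎

**Proof of Theorem 4.1.** *Below the threshold.* The case $a<2$ follows from Theorem 3.1. If $2\le a<1+\sigma^2$, choose $\zeta$ with $1/(1+\sigma^2)<\zeta<1/a$.

In Lemma B.1, let $f_w$ be the contribution of the nonzero configurations with at most $K^\zeta$ active tissues. There are at most $(K+1)^{K^\zeta}=N^{o(1)}$ of these. Let $\mathcal H$ consist of the combinations of their densities with weights in $\{0,1/N,\dots,1\}$. The last two terms of the lemma then tend to zero.

Take $u(z)=\mathbb I(\max_k|z_k|\le\sqrt{2\log K})$. Under the null, $u=1$ with probability tending to one. Given the shared effect, the active coordinates are independent, and each exceeds the threshold with probability at least $K^{-1/(1+\sigma^2)+o(1)}$. Hence $\int u^2f_s\to0$ uniformly in $\mathbf p$, and the risk tends to zero.

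*Above the threshold.* Choose $\zeta\in(1/a,1/a_*)$, and then choose $s$ with

$$
\frac1{1-\zeta}<s<\frac{a_*}{a_*-1}=\min\{2,\ 1+\sigma^{-2}\}.
$$

In Lemma B.3 take $M=N^2$, and let $Q$ activate tissues independently with probability $q=K^{\zeta-1}$. Write $|\gamma|$ for the number of active tissues. Since $qK/\ell\to\infty$, we have $MQ_0\to0$, and with probability tending to one every listed $\gamma$ has $|\gamma|\ge qK/2$.

Reject if $\sum_k\gamma_kZ_k^2>(1+\sigma^2/2)|\gamma|$ for some listed $\gamma$. For each $\gamma$, both error probabilities are exponentially small in $|\gamma|$, so $\mathrm{err}\to0$.

Let $y_w$ be the likelihood ratio of $\mathcal N(w,1+\sigma^2)$ to $\mathcal N(0,1)$. It has a finite $s$-th moment under the null. Also, $(\sqrt{1+x}-1)^2\le|x|^s$ for $x\ge-1$. Given the shared effect $w$, the squared Hellinger distance between $f_0$ and the alternative averaged over $Q$ is therefore at most

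$$
Kq^s\,\mathbb E|y_w-1|^s\to0 .
$$

Dominated convergence in $w$ gives $\|\bar f-f_0\|_1\to0$, so $\bar V\to p_0(1-p_0)$. The constant estimator $p_0$ provides the matching upper bound. ∎
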